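\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\ES}{\mathbb E_{\mathcal S}}
\newcommand{\ET}{\mathbb E_{\mathcal T}}
\newcommand{\PS}{P_{\mathcal S}}
\newcommand{\PT}{P_{\mathcal T}}
\newcommand{\Exc}{\mathcal E_{\mathcal T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\title{Latent-Space Overlap and Minimax Rates\\ with a Learned Representation under Covariate Shift}
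\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification under covariate shift when the Bayes score is a $\beta$-H\"older function of an unknown $d$-dimensional representation from a class $\mc F$. Jiao et al.\ (2026) bound the excess logistic risk at order $n^{-\beta/(2\beta+d)}$, plus a density-ratio term, assuming that the fitted representation is exactly sufficient. We remove that assumption and determine how the risk depends on the size of the shift. If the density ratio is at most $B$ in the input space and at most $b$ in the true latent space, we attain
\[
 \Big(\frac{b\log(eB/b)}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{B\log|\mc F|}{n}
\]
for arbitrary covariate laws, without estimating a density ratio. Infinite classes enter through their metric entropy. Thus the large constant $B$ is paid only for identifying the representation, whereas earlier bounds also pay it in the nonparametric term. Lower bounds match up to the factor $\log(eB/b)$, and we show that this factor cannot be removed in general. We also show that learning the representation on source data and then reweighting in its range cannot attain this rate.
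\end{abstract}

\section{Introduction}\label{sec:intro}
Under covariate shift, a predictor is trained on labeled source data and evaluated on a target population that has different covariates and the same conditional label law \citep{shimodaira}. The difficulty is commonly measured by an upper bound $B$ on the target-to-source density ratio. In the worst case, $n$ source labels are then worth $n/B$ target labels \citep{ma}. For product laws, $B$ grows exponentially with the number of shifted coordinates.

A sufficient representation can reduce this cost. If the label depends on the input only through $R^*(X)\in[0,1]^d$ and $R^*$ is known, the relevant quantity is a bound $b$ on the density ratio of $R^*(X)$. This can be far smaller than $B$. In practice $R^*$ must be learned, and it is not clear that the gain survives. Validation on source data separates candidate representations only up to the error of their fitted heads, and the shift can multiply that error by $B$.

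\citet{jiao} analyze a method that learns a representation, estimates the density ratio in its range and fits a weighted ReLU network. For a $\beta$-H\"older Bayes score, a $\beta'$-H\"older log ratio and $m$ unlabeled observations, their main theorem gives excess logistic risk
\begin{equation}\label{eq:old}
 \widetilde O\big(n^{-\beta/(2\beta+d)}+m^{-\beta'/(2\beta'+d)}\big).
\end{equation}
It assumes that the fitted map is exactly sufficient and that the ambient ratio is bounded above and below. The ratio bounds are absorbed into the constant. They leave guarantees for general nonlinear representation classes open.

We give such guarantees with a different algorithm, and show that the gain from $B$ to $b$ does survive. Each candidate representation reports an interval for the class probability, and two candidates are compared only where their intervals are disjoint. Throughout,
\[
 \gamma:=\frac{2\beta}{2\beta+d},\qquad \Lambda:=\log\frac{eB}{b},
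\]
and $V$ is the logarithm of the number of candidates. Our contributions are as follows.

\begin{itemize}
\item \textit{A target-risk bound with a learned representation.} We attain $(b\Lambda/n)^\gamma+BV/n+V/m$ (Theorem \ref{thm:main}). Nothing is assumed about the fitted map, no ratio needs to be smooth or bounded below, and overlap is required only for pairs of representations.
\item \textit{No target data under ambient overlap.} If the ambient ratio is at most $B$, an aggregated predictor attains $(b\Lambda/n)^\gamma+BV/n$ from source data alone (Theorem \ref{thm:source}).
\item \textit{Optimality.} In the worst case no estimator improves on $(b/n)^\gamma+BV/n$ (Theorem \ref{thm:lower}). The remaining factor $\Lambda^\gamma$ is necessary in a range of parameters, even with two candidates and a known target law (Proposition \ref{prop:log}).
\item \textit{A separation from latent reweighting.} A method that fixes the representation from source data and then works only in its range has worst-case risk of order at least $(B/n)^\gamma$, even if $b=4$ and every candidate is sufficient (Proposition \ref{prop:pipeline}).
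\end{itemize}

Table \ref{tab} compares the bounds for a finite class. Its second row is the strongest earlier general guarantee that we know of. Since $b\Lambda\le B$, Theorem \ref{thm:source} is never worse than that row, and its first term is smaller by the factor $(B/(b\Lambda))^\gamma$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Result & Representation & Order of the bound\\
\midrule
\citet{jiao}, fixed $B$ & assumed sufficient & $\widetilde O(n^{-\gamma/2}+m^{-\beta'/(2\beta'+d)})$\\
\citet{amortila}, applied to a net & learned & $(B/n)^\gamma+BV/n$\\
Theorem \ref{thm:main}, pairwise overlap & learned & $(b\Lambda/n)^\gamma+BV/n+V/m$\\
Theorem \ref{thm:source}, ambient overlap & learned & $(b\Lambda/n)^\gamma+BV/n$\\
Theorem \ref{thm:lower}, lower bound for $BV\le n$ & learned & $(b/n)^\gamma+BV/n$\\
\bottomrule
\end{tabular}
\caption{Bounds on the excess logistic risk in the target domain.}\label{tab}
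\end{table}

\subsection{Related Work}
\noindent\textit{Rates under ambient overlap.}
Fast rates under covariate shift are known for kernel methods \citep{ma} and neural networks \citep{feng}; \citet{yamamoto} give neural guarantees without an explicit ratio estimate. \citet{xu} obtain near-minimax rates for hierarchical compositions, with one effective sample size for all layers, set by the ambient ratio. The closest result is that of \citet{amortila}. For a finite class of $N$ predictors with sup-norm approximation error $\delta$, their disagreement-based regression has target squared error $O(\delta^2+B\log(N/\alpha)/n)$ with probability $1-\alpha$. Taking a net of H\"older heads, so that $\log N\lesssim\delta^{-d/\beta}+V$, gives the second row of Table \ref{tab}. Doubling the exponent in \eqref{eq:old} is therefore not new by itself. Our contribution is the separation of the two overlap constants. We take from their work the idea of ignoring small disagreements, and replace their constant threshold by data-dependent intervals that also absorb the estimation error of the head.

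\noindent\textit{Representations and coverage.}
\citet{stojanov} and \citet{jiao} reweight after dimension reduction. \citet{zhang} measure coverage jointly for a candidate and the true representation, for linear heads and labeled target data. In reinforcement learning, \citet{xie} compare two candidates in the space that they jointly induce, and \citet{uehara} use coverage of the true linear features. \citet{papini} and \citet{lee} use confidence widths to choose among realizable linear representations. Here the heads are nonparametric, and all candidates but one may be arbitrarily wrong.

\noindent\textit{Tools.}
Our intervals are bias-aware affine intervals in the sense of \citet{donoho} and \citet{armstrong}. We bound their widths with the barycentric spanners of \citet{awerbuch}. Selection by pairwise tests follows Le Cam and \citet{birge}. The source-only aggregate combines defensive forecasting \citep{vovk} with the idea of experts that may abstain \citep{freund}. The lower bounds use standard testing reductions \citep{tsybakov}.

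\subsection{Outline}
Section \ref{sec:problem} defines the model and the algorithms. Section \ref{sec:conv} states the upper bounds. Section \ref{sec:comp} compares them with the minimax risk and with latent reweighting, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
\noindent\textit{Notation.}
Let $\mc X$ be a measurable input space. The source and target laws of $(X,Y)\in\mc X\times\{0,1\}$ are $\PS$ and $\PT$. The symbols $\ES$ and $\ET$ integrate a fresh observation with all fitted objects held fixed, and $\E$ averages over the training data. Put $\sigma(t)=1/(1+e^{-t})$, $t_+=\max\{t,0\}$ and $\nu=\min\{\beta,1\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$, $d$ and the radius $L$ below.

\begin{definition}[H\"older class]
Let $\beta,L>0$ and $\alpha=\lceil\beta\rceil-1$. The class $\mc H^\beta(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\alpha$ are bounded by $L$, and whose partial derivatives of order $\alpha$ are $(\beta-\alpha)$-H\"older with constant $L$.
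\end{definition}

By the chain rule there is $L_1=L_1(\beta,d,L)$ such that $\sigma\circ h-\frac12\in\mc G:=\mc H^\beta(L_1)$ for every $h\in\mc H^\beta(L)$. With $L_2=\sqrt d\,L_1$,
\begin{equation}\label{eq:modulus}
 |g(u)-g(v)|\le L_2\|u-v\|^\nu,\qquad g\in\mc G.
\end{equation}
Let $k=\binom{\alpha+d}{d}$ be the number of monomials of degree at most $\alpha$ in $d$ variables.

\begin{definition}[Overlap]
A measurable map $\Phi$ on $\mc X$ has overlap $A$ if $\ET\varphi(\Phi(X))\le A\,\ES\varphi(\Phi(X))$ for all measurable $\varphi\ge0$. Equivalently, the density ratio of $\Phi(X)$ exists and is at most $A$.
\end{definition}

\subsection{Covariate Shift and Excess Risk}
Both domains have the same class probability $\eta(x)=P(Y=1\mid X=x)$. For the loss $\ell(a,y)=\log(1+e^a)-ya$, the excess target risk of a score $f$ over the Bayes risk is
\[
 \Exc(f)=\ET\KL\big(\eta(X)\,\|\,\sigma(f(X))\big),
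\]
where $\KL$ is the divergence between Bernoulli laws. We use the standard inequalities
\begin{equation}\label{eq:kl}
 2(q-q')^2\le\KL(q\|q')\le\frac{(q-q')^2}{q'(1-q')}.
\end{equation}

We observe independent source folds $D_{\rm fit}=\{(X_i,Y_i)\}_{i=1}^n$ and $D_{\rm val}=\{(X_i',Y_i')\}_{i=1}^n$, and independent target covariates $X_1^{\mc T},\dots,X_m^{\mc T}$. Let $\mc F$ be a class of measurable maps $\mc X\to[0,1]^d$. Fix $\varepsilon\ge0$ and a finite set $\mc F_\varepsilon\subseteq\mc F$ such that every $R\in\mc F$ satisfies $\sup_x\|R(x)-R'(x)\|\le\varepsilon$ for some $R'\in\mc F_\varepsilon$. Put $V=\log|\mc F_\varepsilon|$. For a finite class one may take $\varepsilon=0$.

The algorithms use the overlap constants $1\le b\le B$ and the insufficiency level $\zeta\ge0$ of Section \ref{sec:cond}. Define
\begin{equation}\label{eq:delta}
 \delta:=\max\Big\{(b\Lambda/n)^{\gamma/2},\ 2(k+1)(\zeta+L_2\varepsilon^\nu)\Big\},
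\end{equation}
and let $\clip$ denote projection onto $[\sigma(-L),\sigma(L)]$.

\subsection{Fit the Latent Intervals}
For $R\in\mc F$, a latent point $u$ and weights $a\in\mathbb R^n$, set
\begin{equation}\label{eq:rho}
\begin{split}
 \operatorname{bias}_R(a,u)&:=\sup_{g\in\mc G}\Big|g(u)-\sum_{i=1}^na_i\,g(R(X_i))\Big|,\\
 \rho_R(u)&:=\min_{\|a\|_1\le k}\Big\{\operatorname{bias}_R(a,u)+\sqrt\Lambda\,\|a\|_2\Big\}.
\end{split}
\end{equation}
Taking $a=0$ shows that $\rho_R\le L_1$. The objective is convex in $a$ and jointly continuous in $a$ and the latent points. Its minimizer of least Euclidean norm, denoted by $a^R(u)$, is therefore well defined and measurable. It does not depend on the labels. Define
\begin{equation}\label{eq:interval}
\begin{split}
 c_R(u)&:=\clip\Big(\tfrac12+\sum_{i=1}^na^R_i(u)(Y_i-\tfrac12)\Big),\\
 I_R(x)&:=\big\{z\in\mathbb R:|z-c_R(R(x))|\le\rho_R(R(x))+\delta\big\}.
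\end{split}
\end{equation}
If $R$ is far from sufficient, $I_R(x)$ need not be close to $\eta(x)$.

\subsection{Compare the Representations}
Let $G_{R,R'}(x)$ be the signed distance from $I_R(x)$ to $I_{R'}(x)$, positive when $I_{R'}(x)$ lies to the right. Let $M_{R,R'}(x)$ be the midpoint of the gap between the two intervals. If they meet, put $G_{R,R'}(x)=0$ and $M_{R,R'}(x)=\frac12$. Both centers lie in $[0,1]$, so $|G_{R,R'}|\le1$ and $M_{R,R'}\in[0,1]$. Define
\begin{equation}\label{eq:test}
 \widehat T(R,R'):=\frac1n\sum_{i=1}^nG_{R,R'}(X_i')\{Y_i'-M_{R,R'}(X_i')\},\qquad
 \widehat S(R):=\max_{R'\in\mc F_\varepsilon}\widehat T(R,R').
\end{equation}
Then $\widehat T(R,R')=-\widehat T(R',R)$, and $\widehat S\ge0$ on $\mc F_\varepsilon$. A large value of $\widehat S(R)$ means that the labels contradict the intervals of $R$.

\subsection{Select the Predictor}
A candidate can avoid contradiction by reporting wide intervals. We therefore also measure its width on the target covariates:
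\[
 \widehat Q(R):=\frac1m\sum_{j=1}^m\rho_R(R(X_j^{\mc T}))^2.
\]

\begin{algorithm}[H]
\caption{Interval selection in the latent space}\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE $D_{\rm fit}$, $D_{\rm val}$ and $m$ target covariates.
\STATE Compute the intervals \eqref{eq:interval} from $D_{\rm fit}$ for all $R\in\mc F_\varepsilon$.
\STATE Compute the statistics \eqref{eq:test} from $D_{\rm val}$.
\STATE Choose $\hat R\in\arg\min_{R\in\mc F_\varepsilon}\{B\,\widehat S(R)+\widehat Q(R)\}$.
\RETURN $\hat R$ and $\hat h=\sigma^{-1}\circ c_{\hat R}$.
\end{algorithmic}
\end{algorithm}

\subsection{Aggregate without Target Data}
Without target covariates we combine the candidates. For $q\in[0,1]$, let $g_R(x,q)$ be the projection of $q$ onto $I_R(x)$, minus $q$. This function is continuous and nonincreasing in $q$, with $g_R(x,0)\ge0\ge g_R(x,1)$ and $|g_R|\le1$. Hence the roots in Algorithm \ref{alg:aggregate} exist, and its weights stay positive.

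\begin{algorithm}[H]
\caption{Interval aggregation from source data}\label{alg:aggregate}
\begin{algorithmic}[1]
\REQUIRE $D_{\rm fit}$ and $D_{\rm val}$.
\STATE Compute the intervals \eqref{eq:interval} and set $\pi_{1,R}=1$ for all $R\in\mc F_\varepsilon$.
\FOR{$i=1,\dots,n$}
\STATE Let $q_i(x)$ be the smallest $q\in[0,1]$ with $\sum_R\pi_{i,R}\,g_R(x,q)=0$.
\STATE Set $\pi_{i+1,R}=\pi_{i,R}\big[1+\frac14g_R(X_i',q_i(X_i'))\{Y_i'-q_i(X_i')\}\big]$.
\ENDFOR
\RETURN $\hat f=\sigma^{-1}\circ\clip\circ\,\bar q$, where $\bar q=n^{-1}\sum_{i=1}^nq_i$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Conditions for the Proposed Methods}\label{sec:cond}
All conditions concern the population and the class $\mc F$.

\begin{assumption}\label{ass:rep}
There are $R^*\in\mc F$ and $h^*\in\mc H^\beta(L)$ such that $\eta^*:=\sigma\circ h^*\circ R^*$ satisfies $\sup_x|\eta(x)-\eta^*(x)|\le\zeta$. The map $R^*$ has overlap $b$.
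\end{assumption}

\begin{assumption}[Pairwise overlap]\label{ass:pair}
For every $R\in\mc F$, the map $x\mapsto(R(x),R^*(x))$ has overlap $B$.
\end{assumption}

\begin{assumption}[Ambient overlap]\label{ass:amb}
The identity map on $\mc X$ has overlap $B$.
\end{assumption}

For $\zeta=0$, Assumption \ref{ass:rep} says that $\mc F$ contains a sufficient representation. Only that one unknown map is required to have overlap $b$. Assumption \ref{ass:amb} implies Assumption \ref{ass:pair}. The latter involves only $2d$-dimensional laws and allows the two covariate laws to be mutually singular.

\subsection{Explicit Target-Risk Rates}
\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:rep} and \ref{ass:pair} hold. For all $n,m\ge1$, Algorithm \ref{alg:select} satisfies
\begin{equation}\label{eq:main}
 \E\,\Exc(\hat h\circ\hat R)\le C\bigg\{\Big(\frac{b\Lambda}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{BV}{n}+\frac Vm+\varepsilon^{2\nu}+\zeta^2\bigg\}.
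\end{equation}
The constant depends only on $\beta$, $d$ and $L$. The proof is in Appendix \ref{app:main}.
\end{theorem}

The first term is the cost of estimating the head, and it depends on $B$ only through $\Lambda$. The second is the cost of identifying the representation. The third is at most the second once $m\ge n/B$. The two approximation errors are not amplified by the shift. Under ambient overlap the target sample can be dispensed with.

\begin{theorem}\label{thm:source}
Suppose Assumptions \ref{ass:rep} and \ref{ass:amb} hold. For all $n\ge1$, Algorithm \ref{alg:aggregate} satisfies
\begin{equation}\label{eq:source}
 \E\,\Exc(\hat f)\le C\bigg\{\Big(\frac{b\Lambda}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{BV}{n}+\varepsilon^{2\nu}+\zeta^2\bigg\}.
\end{equation}
If the algorithm is instead run with $\Lambda=\log(en)$ and with $b$ replaced by $1$ in \eqref{eq:delta}, it uses neither $b$ nor $B$, and \eqref{eq:source} holds with this $\Lambda$ whenever $B\le n$. The proof is in Appendix \ref{app:source}.
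\end{theorem}

\begin{remark}
The setting of \eqref{eq:old} is the case of one candidate. Condition on the sufficient fitted map $\hat R$ of \citet{jiao}, rescale its latent cube, and take $\mc F=\{\hat R\}$ and $b=B=C_r$, their upper bound on the ratio. Then $V=\varepsilon=\zeta=0$ and $\Lambda=1$, and Algorithm \ref{alg:select} uses only $D_{\rm fit}$. Theorem \ref{thm:main} gives $C(C_r/n)^{2\beta/(2\beta+d)}$. This has twice the exponent of the first term of \eqref{eq:old}, no logarithm and no term in $m$. The head is a weighted average of labels rather than a network.
\end{remark}

\begin{corollary}\label{cor:classes}
Let $\zeta=0$ and $B\le n$. Use Algorithm \ref{alg:select} with $m\ge n/B$ under the conditions of Theorem \ref{thm:main}, or Algorithm \ref{alg:aggregate} under those of Theorem \ref{thm:source}. For a suitable net, the expected excess risk is at most a constant times $(b\Lambda/n)^\gamma+r_n$, where $r_n$ is as follows.
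\begin{enumerate}[(i)]
\item If $\mc F$ is finite, then $r_n=B\log|\mc F|/n$.
\item If $\mc F=\{R_w:w\in[-1,1]^v\}$ and $\sup_x\|R_w(x)-R_{w'}(x)\|\le A\|w-w'\|_\infty$ with $A\ge2$, then $r_n=Bv\log(An)/n$. This covers clipped ReLU networks with bounded weights and inputs.
\item If $\mc X=[0,1]^p$ with $p\ge d$, and $\mc F$ consists of all maps into $[0,1]^d$ whose coordinates are $s$-H\"older with a fixed radius at least one, then $r_n=(B/n)^{2\nu s/(2\nu s+p)}$. Here the constant also depends on $p$, $s$ and that radius.
\end{enumerate}
\end{corollary}

For H\"older representations, \citet[Appendix A.3]{jiao} obtain the representation exponent $\nu s/(2s+p)$ under a linear recovery condition, together with a variational bias term that need not vanish. Part (iii) at least doubles this exponent and has neither the condition nor the bias term.

As an example, let the source be uniform on $[0,1]^p$, and let $\mc F$ consist of clipped affine maps with bounded coefficients. Suppose the target is a product law that changes $q$ coordinates unused by $R^*$, each to a density bounded by $2$. Then we may take $b=1$ and $B=2^q$. If $p=O(\log n)$ and $B=n^a$ with $0<a<1-\gamma$, part (ii) gives $O((\log n/n)^\gamma)$. The second row of Table \ref{tab} gives only $n^{-(1-a)\gamma}$.

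\section{Comparisons}\label{sec:comp}
Let $\mc P(\mc F,b,B)$ be the set of pairs $(\PS,\PT)$ that satisfy Assumption \ref{ass:rep} with $\zeta=0$ and Assumption \ref{ass:amb}. Define
\[
 \mathfrak M_n(\mc F,b,B):=\inf_{\hat f}\ \sup_{\mc P(\mc F,b,B)}\E\,\Exc(\hat f),
\]
where $\hat f$ may use $2n$ labeled source observations and the entire target covariate law. Lower bounds on $\mathfrak M_n$ thus hold for every $m$, and also in the larger model of Theorem \ref{thm:main}.

\subsection{Minimax Lower Bounds}
\begin{definition}
The class $\mc F$ $\varepsilon$-shatters a finite set $E\subseteq\mc X$ if there are $v_0,v_1\in[0,1]^d$ with $\|v_0-v_1\|\ge\varepsilon$ such that every map $E\to\{v_0,v_1\}$ is the restriction of a member of $\mc F$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $4\le b\le B\le n$, $0<\varepsilon\le1$ and $K\ge1$. Suppose $\mc F$ contains a map onto $[0,1]^d$ and $\varepsilon$-shatters $K+2$ points. Then
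\[
 \mathfrak M_n(\mc F,b,B)\ge c\Big[(b/n)^\gamma+\min\{\varepsilon^{2\nu},BK/n\}\Big],
\]
even if the source covariate law is also known. In particular, the minimax risk is at least a constant times $(b/n)^\gamma+\min\{1,r_n\}$ for the class in Corollary \ref{cor:classes}(iii), and for some class of each cardinality at least $9$ in Corollary \ref{cor:classes}(i). The proof is in Appendix \ref{app:lower}.
\end{theorem}

For these classes the upper and lower bounds agree up to $\Lambda^\gamma$ whenever $r_n\le1$. They agree up to constants if $B/b$ is bounded or the representation term dominates. The next result shows that the factor $\Lambda^\gamma$ cannot be deleted from Theorems \ref{thm:main} and \ref{thm:source}.

\begin{proposition}\label{prop:log}
Let $d>2\beta$ and $\omega=(1-2\gamma)/8>0$. For all sufficiently large $n$ and all $B\in[n^{1-\gamma-\omega},n^{1-\gamma}]$, there is a class $\mc F$ of two maps such that
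\[
 c\,(\log n/n)^\gamma\le\mathfrak M_n(\mc F,4,B)\le C(\log n/n)^\gamma .
\]
The proof is in Appendix \ref{app:log}.
\end{proposition}

In this range $\Lambda$ has order $\log n$, whereas $(b/n)^\gamma+BV/n=O(n^{-\gamma})$. The uncertainty between two representations therefore costs exactly the logarithmic factor in \eqref{eq:source}.

\subsection{Latent Reweighting after Source-Only Representation Learning}
Call a procedure a \emph{latent pipeline} if it has two steps. It first chooses $\hat R\in\mc F$ from an independent source sample of any size. It then chooses a head $\hat h$ using only $\hat R$, the source and target laws of $\hat R(X)$, and $2n$ fresh source pairs $(\hat R(X_i),Y_i)$. The three-stage algorithm of \citet{jiao} is a latent pipeline, whatever its representation objective, ratio estimator and network class.

\begin{proposition}\label{prop:pipeline}
For $4\le B\le n$ there is a class $\mc F$ of two maps such that every latent pipeline satisfies
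\[
 \sup_{\mc P(\mc F,4,B)}\E\,\Exc(\hat h\circ\hat R)\ge c\,(B/n)^\gamma .
\]
This remains true when the supremum is restricted to laws under which both maps are exactly sufficient, with heads in $\mc H^\beta(L)$. The proof is in Appendix \ref{app:pipeline}.
\end{proposition}

On the same class, Corollary \ref{cor:classes}(i) gives $C\{(\log B/n)^\gamma+B/n\}$. For $B=n^a$ with $0<a<1$, this is smaller by a power of $n$. Sufficient representations can differ greatly in overlap, and source data cannot reveal which one suits the target. Algorithm \ref{alg:select} decides this with target covariates, and Algorithm \ref{alg:aggregate} avoids the choice.

\section{Conclusion}\label{sec:concl}
A learned representation gives rise to two effective sample sizes under covariate shift. The representation is identified with $n/B$ observations, and the head is estimated with $n/b$ observations up to a logarithmic factor. Both are attained for arbitrary covariate laws and general nonlinear classes, without density-ratio estimation.

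Our algorithms use the smoothness parameters and the insufficiency level, and they enumerate a net of $\mc F$, so they are not computationally efficient for large classes. We have not determined whether the term $V/m$ is needed under pairwise overlap when $m<n/B$. Nor have we found the full range of parameters in which the factor $\Lambda^\gamma$ is necessary.

\appendix
\section{Proofs}
In Appendices \ref{app:width}--\ref{app:source} we write $\rho_R(x)$ and $c_R(x)$ for $\rho_R(R(x))$ and $c_R(R(x))$.

\subsection{Widths of the Latent Intervals}\label{app:width}
\begin{lemma}\label{lem:width}
Let $R\in\mc F$ and $\Lambda\ge1$, and let $X$ be a source covariate independent of $D_{\rm fit}$. For all $t>0$,
\[
 \mathbb P\{\rho_R(X)>t\}\le\frac{C\Lambda}{n}\,t^{-2-d/\beta}.
\]
\end{lemma}
\begin{proof}
Fix $t\in(0,1]$. Put $X_{n+1}=X$ and $U_i=R(X_i)$. For $i\le n+1$, let $\rho^{(i)}$ be the minimum in \eqref{eq:rho} at $u=U_i$, computed from the other $n$ latent points. These $n+1$ variables have the same law, and $\rho^{(n+1)}=\rho_R(X)$. We bound the number of large ones deterministically.

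Partition $[0,1]^d$ into $\lceil t^{-1/\beta}\rceil^d$ congruent cubes. By Taylor's theorem, on each cube every $g\in\mc G$ is within $C_0t$ of a polynomial of degree at most $\alpha$. Let $z_i\in\mathbb R^k$ list the monomials of degree at most $\alpha$ evaluated at $U_i$, and put $J=\lceil\Lambda/t^2\rceil$.

In each cube, repeat the following step $J$ times or until no index is left. Among the unmarked indices $i$ with $U_i$ in the cube, choose a set whose vectors $z_i$ form a basis of the span of all such vectors and have the largest absolute determinant in that span. Mark the chosen indices, of which there are at most $k$. By Cramer's rule and maximality, every remaining vector is a combination of the chosen ones with coefficients in $[-1,1]$.

Suppose $i$ is never marked. Then $z_i$ has $J$ such representations. Their supports are disjoint, lie in the cube of $U_i$ and exclude $i$. Their average $a$ satisfies
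\[
 z_i=\sum_{j\ne i}a_jz_j,\qquad\|a\|_1\le k,\qquad\|a\|_2^2\le k/J\le kt^2/\Lambda .
\]
These weights reproduce polynomials of degree at most $\alpha$, so their bias is at most $(k+1)C_0t$. Hence $\rho^{(i)}\le C_1t$, where $C_1=\max\{L_1,(k+1)C_0+\sqrt k\}$.

The number of marked indices is at most $kJ\lceil t^{-1/\beta}\rceil^d\le2^{d+1}k\Lambda t^{-2-d/\beta}$. Taking expectations gives
\[
 (n+1)\,\mathbb P\{\rho_R(X)>C_1t\}\le2^{d+1}k\Lambda t^{-2-d/\beta}.
\]
For $t>1$ the probability is zero, since $\rho_R\le L_1\le C_1$. Rescaling $t$ completes the proof.
\end{proof}

\subsection{The Interval of a Nearly Sufficient Candidate}
Fix $R_0\in\mc F_\varepsilon$ with $\sup_x\|R_0(x)-R^*(x)\|\le\varepsilon$, and write $I_0=I_{R_0}$.

\begin{lemma}\label{lem:band}
Under Assumption \ref{ass:rep}, there are functions $\Delta:\mc X\to[0,1]$ and $W:\mc X\to[0,\infty)$, determined by $D_{\rm fit}$, with the following properties.
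\begin{enumerate}[(i)]
\item For all $x$, both $\eta(x)$ and $\eta^*(x)$ are within distance $\Delta(x)$ of $I_0(x)$.
\item The length of $I_0(x)$ is at most $W(x)$, and $W(x)$ depends on $x$ only through $R^*(x)$.
\item $\E\,\ET W^2+B\,\E\,\ES\Delta^2\le C\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|a\|_1\le k$, then \eqref{eq:modulus} and \eqref{eq:delta} give
\[
 \operatorname{bias}_{R_0}(a,R_0(x))-\operatorname{bias}_{R^*}(a,R^*(x))\le(k+1)L_2\varepsilon^\nu\le\delta/2 .
\]
Thus $\rho_{R_0}(x)\le\rho_{R^*}(x)+\delta/2$, and (ii) holds with $W=2\rho_{R^*}+3\delta$. Apply the overlap of $R^*$ conditionally on $D_{\rm fit}$, and then Lemma \ref{lem:width}:
\begin{equation}\label{eq:W}
 \E\,\ET\rho_{R^*}^2\le\int_0^\infty2t\min\Big\{1,\frac{Cb\Lambda}{n}t^{-2-d/\beta}\Big\}\,dt\le C(b\Lambda/n)^\gamma .
\end{equation}
Hence $\E\,\ET W^2\le C\delta^2$.

Now fix $x$ and put $a=a^{R_0}(R_0(x))$ and $\xi=\sum_ia_i\{Y_i-\eta(X_i)\}$. Let $g^*=\sigma\circ h^*-\frac12\in\mc G$. By \eqref{eq:modulus},
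\[
 |\eta(X_i)-\tfrac12-g^*(R_0(X_i))|\le\zeta+L_2\varepsilon^\nu,\qquad
 |\eta^*(x)-\tfrac12-g^*(R_0(x))|\le L_2\varepsilon^\nu .
\]
Clipping does not increase the distance to $\eta^*(x)\in[\sigma(-L),\sigma(L)]$. Therefore
\begin{align*}
 |c_{R_0}(x)-\eta^*(x)|+\zeta
 &\le|\xi|+\operatorname{bias}_{R_0}(a,R_0(x))+(k+1)(\zeta+L_2\varepsilon^\nu)\\
 &\le\rho_{R_0}(x)+\delta+(|\xi|-s_0),
\end{align*}
where $s_0=\sqrt\Lambda\|a\|_2+\delta/2$. The left side also bounds $|c_{R_0}(x)-\eta(x)|$. Both distances in (i) are at most one, so (i) holds with $\Delta(x)=\min\{1,(|\xi|-s_0)_+\}$.

Put $\varphi(t)=t^2e^{-\delta^2/(2t^2)}$ and $\varphi(0)=0$; this function is increasing. Given the covariates of $D_{\rm fit}$, the weights $a$ are fixed. If $a\ne0$, Hoeffding's inequality yields
\begin{align*}
 \E[\Delta(x)^2\mid X_1,\dots,X_n]
 &\le\int_0^\infty4y\,e^{-2(s_0^2+y^2)/\|a\|_2^2}\,dy=\|a\|_2^2\,e^{-2s_0^2/\|a\|_2^2}\\
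 &\le e^{-2\Lambda}\varphi(\|a\|_2)\le e^{-2\Lambda}\varphi(\rho_{R_0}(x)).
\end{align*}
Here we used $s_0^2\ge\Lambda\|a\|_2^2+\delta^2/4$ and $\|a\|_2\le\rho_{R_0}(x)$. If $a=0$, then $\Delta(x)=0$. Lemma \ref{lem:width} and the substitution $t=\delta y$ now give
\begin{equation}\label{eq:Delta}
\begin{split}
 \E\,\ES\Delta^2&\le\frac{C\Lambda e^{-2\Lambda}}{n}\int_0^\infty\varphi'(t)\,t^{-2-d/\beta}\,dt\\
 &=\frac{C\Lambda e^{-2\Lambda}\delta^{-d/\beta}}{n}\int_0^\infty\Big(2y+\frac1y\Big)e^{-1/(2y^2)}y^{-2-d/\beta}\,dy
 \le\frac{C\Lambda e^{-2\Lambda}\delta^{-d/\beta}}{n}.
\end{split}
\end{equation}
The last integral converges because $d/\beta>0$. Finally, $Be^{-2\Lambda}\le b$, and $b\Lambda/n\le\delta^{2+d/\beta}$ by \eqref{eq:delta}. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We use the following consequence of Jensen's inequality. For $\lambda>0$,
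\begin{equation}\label{eq:max}
 \E e^{\lambda Z_R}\le1\ \text{ for all }R\in\mc F_\varepsilon\quad\Longrightarrow\quad\E\max_{R\in\mc F_\varepsilon}Z_R\le V/\lambda .
\end{equation}

\noindent\textit{Source comparisons.}
Condition on $D_{\rm fit}$ and write $G_R=G_{R,R_0}$ and $M_R=M_{R,R_0}$. Every $z\in I_0(x)$ satisfies $G_R(x)\{z-M_R(x)\}\ge G_R(x)^2/2$. By Lemma \ref{lem:band}(i),
\[
 G_R(\eta-M_R)\ge G_R^2/2-|G_R|\Delta\ge G_R^2/4-\Delta^2 .
\]
The variable $A_R=G_R(X)\{Y-M_R(X)\}$ has $|A_R|\le|G_R(X)|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
 \ES e^{-A_R/8}\le1-\frac{\ES A_R}8+\frac{\ES G_R^2}{64}\le\exp\Big\{-\frac18\Big(\frac{\ES G_R^2}{8}-\ES\Delta^2\Big)\Big\}.
\]
The statistic $\widehat T(R,R_0)$ is the mean of $n$ independent copies of $A_R$. Define
\[
 Z:=\max_{R\in\mc F_\varepsilon}\big\{\ES G_R^2/8-\widehat T(R,R_0)\big\}.
\]
Then \eqref{eq:max} with $\lambda=n/8$ gives $\E[Z\mid D_{\rm fit}]\le\ES\Delta^2+8V/n$. By Lemma \ref{lem:band}(iii),
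\begin{equation}\label{eq:Z}
 B\,\E Z\le C\delta^2+8BV/n .
\end{equation}
The definition of $Z$ and the antisymmetry of $\widehat T$ imply
\begin{equation}\label{eq:gap}
 \widehat S(R_0)\le Z,\qquad\ES G_R^2\le8\{\widehat S(R)+Z\}\quad\text{for all }R\in\mc F_\varepsilon .
\end{equation}

\noindent\textit{Target widths.}
For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\ET\exp(-\rho_R^2/L_1^2)\le\exp\{-\ET\rho_R^2/(2L_1^2)\}$. Applying \eqref{eq:max} conditionally on $D_{\rm fit}$ with $\lambda=m/(2L_1^2)$ gives
\begin{equation}\label{eq:Zprime}
 \E\max_{R\in\mc F_\varepsilon}\big\{\ET\rho_R^2-2\widehat Q(R)\big\}\le2L_1^2V/m .
\end{equation}
By the choice of $\hat R$ and \eqref{eq:gap}, $B\widehat S(\hat R)+\widehat Q(\hat R)\le BZ+\widehat Q(R_0)$. Also $\E\widehat Q(R_0)\le\E\,\ET W^2\le C\delta^2$. Since $\widehat S$ and $\widehat Q$ are nonnegative, \eqref{eq:Z} and \eqref{eq:Zprime} yield
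\begin{equation}\label{eq:selected}
 B\,\E\widehat S(\hat R)+\E\,\ET\rho_{\hat R}^2\le C\big(\delta^2+BV/n+V/m\big).
\end{equation}

\noindent\textit{Change of measure.}
For every $R$, the distance from $c_R(x)$ to $I_0(x)$ is at most $\rho_R(x)+\delta+|G_R(x)|$. Parts (i) and (ii) of Lemma \ref{lem:band} therefore give
\[
 H_R:=\big(|c_R-\eta^*|-\rho_R-\delta-W\big)_+\le|G_R|+\Delta .
\]
Given $D_{\rm fit}$, the function $H_R$ depends on $x$ only through $(R(x),R^*(x))$. By Assumption \ref{ass:pair} and \eqref{eq:gap}, simultaneously for all $R\in\mc F_\varepsilon$,
\[
 \ET H_R^2\le B\,\ES H_R^2\le16B\{\widehat S(R)+Z\}+2B\,\ES\Delta^2 .
\]
Take $R=\hat R$. By \eqref{eq:Z}, \eqref{eq:selected} and Lemma \ref{lem:band}(iii), $\E\,\ET H_{\hat R}^2\le C(\delta^2+BV/n+V/m)$. Finally,
\[
 |c_{\hat R}-\eta|\le\zeta+\delta+\rho_{\hat R}+W+H_{\hat R},\qquad\zeta\le\delta,
\]
so $\E\,\ET(c_{\hat R}-\eta)^2\le C(\delta^2+BV/n+V/m)$. Since $c_{\hat R}\in[\sigma(-L),\sigma(L)]$, equations \eqref{eq:kl} and \eqref{eq:delta} give \eqref{eq:main}.
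\end{proof}

\subsection{Proof of Theorem \ref{thm:source}}\label{app:source}
\begin{proof}
The equation defining $q_i$ shows that the update leaves $\sum_R\pi_{i,R}=e^V$ unchanged. Hence $\pi_{n+1,R_0}\le e^V$. Put
\[
 g_i(x)=g_{R_0}(x,q_i(x)),\qquad y_i=\tfrac14g_i(X_i')\{Y_i'-q_i(X_i')\}.
\]
Since $|y_i|\le1/4$,
\begin{equation}\label{eq:regret}
 \sum_{i=1}^n(y_i-y_i^2)\le\sum_{i=1}^n\log(1+y_i)\le V .
\end{equation}
Every $z\in I_0(x)$ satisfies $g_i(x)\{z-q_i(x)\}\ge g_i(x)^2$. By Lemma \ref{lem:band}(i),
\[
 g_i(\eta-q_i)\ge g_i^2-|g_i|\Delta\ge(g_i^2-\Delta^2)/2 .
\]
The functions $q_i$, $g_i$ and $\Delta$ are independent of $(X_i',Y_i')$, and $y_i^2\le g_i(X_i')^2/16$. Thus
\[
 \E(y_i-y_i^2)\ge\E\,\ES g_i^2/16-\E\,\ES\Delta^2/8 .
\]
Moreover, $|g_i|=\dist(q_i,I_0)$, and the squared distance to an interval is convex. Taking expectations in \eqref{eq:regret} gives
\[
 \E\,\ES\dist(\bar q,I_0)^2\le\frac1n\sum_{i=1}^n\E\,\ES g_i^2\le\frac{16V}n+2\,\E\,\ES\Delta^2 .
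\]
By Lemma \ref{lem:band}, $|\clip(\bar q)-\eta|\le\zeta+\dist(\bar q,I_0)+W+\Delta$. Apply Assumption \ref{ass:amb} to the second and fourth terms:
\[
 \E\,\ET\{\clip(\bar q)-\eta\}^2\le C\big\{\zeta^2+\E\,\ET W^2+B\,\E\,\ES\Delta^2+BV/n\big\}.
\]
Lemma \ref{lem:band}(iii) and \eqref{eq:kl} prove \eqref{eq:source}.

For the second tuning, parts (i) and (ii) of Lemma \ref{lem:band} and the bounds \eqref{eq:W} and \eqref{eq:Delta} are unchanged. Now $Be^{-2\Lambda}\le1$ and $\Lambda/n\le\delta^{2+d/\beta}$. Hence $B\,\E\,\ES\Delta^2\le C\delta^2$ and $\E\,\ET W^2\le C\{\delta^2+(b\Lambda/n)^\gamma\}$, which gives the same conclusion.
\end{proof}

\subsection{Proof of Corollary \ref{cor:classes}}
\begin{proof}
If $m\ge n/B$, then $V/m\le BV/n$. It remains to bound $\varepsilon^{2\nu}+BV/n$. For (i), take $\varepsilon=0$. For (ii), take $\varepsilon=n^{-1/(2\nu)}$; a grid of parameters gives $V\le v\log(3A/\varepsilon)$. For (iii), an $s$-H\"older ball on $[0,1]^p$ has sup-norm metric entropy $O(\varepsilon^{-p/s})$ \citep[Theorem 2.7.1]{vdv}. The same holds for $\mc F$ with centers in $\mc F$. Take $\varepsilon=(B/n)^{s/(2\nu s+p)}$.
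\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The lower bounds use two standard facts.

\begin{lemma}\label{lem:bump}
There is $c_0\in(0,1/4]$, depending only on $\beta,d,L$, with the following properties.
\begin{enumerate}[(i)]
\item For each $K\ge1$ there are distinct points $v_0,v_1,u_1,\dots,u_K\in[0,1]^d$ such that, for all $0<t\le c_0K^{-\beta/d}$ and $\theta\in\{0,1\}^K$, some $h_\theta\in\mc H^\beta(L)$ satisfies
\[
 \sigma(h_\theta(v_a))=\tfrac12+ta\quad(a=0,1),\qquad\sigma(h_\theta(u_j))=\tfrac12+t\theta_j\quad(j\le K).
\]
\item If $\|v_0-v_1\|\ge\varepsilon$, $0<\varepsilon\le1$ and $0<t\le c_0\varepsilon^\nu$, then some $h\in\mc H^\beta(L)$ satisfies $\sigma(h(v_a))=\frac12+ta$ for $a=0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\le1/4$ we have $\sigma^{-1}(\frac12+t)\le6t$. Let $\psi$ be smooth and supported in the ball of radius $1/3$, with $0\le\psi\le\psi(0)=1$. For $r\le1$, consider a sum of functions $\psi((\cdot-u)/r)$ over $r$-separated centers $u$. Its derivatives of order $j\le\alpha+1$ are bounded by $Cr^{-j}$, so it lies in $\mc H^\beta(Cr^{-\beta})$. For (i), choose $K+2$ grid points with separation $r=(3K)^{-1/d}$ and multiply the appropriate sum by $\sigma^{-1}(\frac12+t)$. For (ii), use one bump with $r=\varepsilon$ if $\beta\le1$. If $\beta>1$, use an affine function that vanishes at $v_0$ and has slope at most $6t/\varepsilon$.
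\end{proof}

\begin{lemma}\label{lem:bits}
Let $\theta\in\{0,1\}^K$ be random, and let $O$ be an observation with conditional entropy $H(\theta\mid O)\ge K(\log2-1/8)$. For $0<t\le1/4$ and any functions $\hat q_1,\dots,\hat q_K$ of $O$ with values in $[0,1]$,
\[
 \E\,\frac1K\sum_{j=1}^K\KL(\tfrac12+t\theta_j\,\|\,\hat q_j)\ge t^2/8 .
\]
\end{lemma}
\begin{proof}
Put $\hat\theta_j=\mathbf 1\{\hat q_j>\frac12+\frac t2\}$, and let $\bar e$ be the average of $\mathbb P(\hat\theta_j\ne\theta_j)$ over $j$. Let $\mathsf h$ denote binary entropy. Subadditivity, Fano's inequality and concavity give $H(\theta\mid O)\le K\mathsf h(\bar e)$. Since $\mathsf h(1/4)<\log2-1/8$, we have $\bar e\ge1/4$. By \eqref{eq:kl}, each error costs at least $t^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both constructions have the following form, for some $A\le B$. The target is uniform on points $x_1,\dots,x_K$, each of which has source mass $1/(AK)$. A uniform vector $\theta\in\{0,1\}^K$ affects the two laws only through $\eta(x_j)=\frac12+t\theta_j$. Assumption \ref{ass:amb} then holds. Mutual information is at most the mean divergence from any fixed law. Comparing with $\theta=0$ and using \eqref{eq:kl}, the labeled sample $O$ satisfies
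\begin{equation}\label{eq:info}
 I(\theta;O)\le2n\cdot\frac1A\cdot4t^2\le\frac K{16}\qquad\text{if }t^2\le\frac{AK}{128n}.
\end{equation}
Lemma \ref{lem:bits} then gives $\mathfrak M_n\ge t^2/8$.

For the first term, let $R^*\in\mc F$ be onto $[0,1]^d$. In this paragraph take $A=b$ and $K=\lceil(n/b)^{1-\gamma}\rceil$. Use the points and heads of Lemma \ref{lem:bump}(i). Let $x_j$ be a preimage of $u_j$, and put the remaining source mass on a preimage of $v_0$. The ambient ratio is at most $b$, so $R^*$ has overlap $b$. We may take
\[
 t^2=\min\{c_0^2K^{-2\beta/d},\ bK/(128n)\}\ge c(b/n)^\gamma .
\]

For the second term, take $A=B$ and the $K$ of the theorem. Name the shattered points $z_0,z_1,x_1,\dots,x_K$. Choose $R^*\in\mc F$ with $R^*(z_a)=v_a$ and $R^*(x_j)=v_{\theta_j}$, and use the head of Lemma \ref{lem:bump}(ii). Give each $z_a$ source mass $(1-1/B)/2\ge1/4$. Then $R^*$ has overlap $4\le b$, and we may take $t^2=\min\{c_0^2\varepsilon^{2\nu},BK/(128n)\}$. The larger of the two lower bounds is at least half their sum.

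For a finite class of size $N\ge9$, take $\mc X=[0,1]^d$, $\varepsilon=1$ and $K=\lfloor\log_2(N-1)\rfloor-2$. Include the identity and $2^{K+2}$ maps that shatter $K+2$ points, and fill up with arbitrary maps. The H\"older class contains the projection onto the first $d$ coordinates. Placing the bumps of Lemma \ref{lem:bump}, now on $[0,1]^p$, in the first output coordinate shows that it $\varepsilon$-shatters $K+2$ points with $\varepsilon$ of order $K^{-s/p}$. Take $K=\lceil(n/B)^{p/(2\nu s+p)}\rceil$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}
\begin{proof}
The upper bound follows from Theorem \ref{thm:source}, because $\Lambda\le\log(en)$ and $B/n\le n^{-\gamma}$.

\noindent\textit{Construction.}
Let $K=\lceil A(n/\log n)^{1-\gamma}\rceil$ and $t=c_0K^{-\beta/d}$. Choose the constant $A$ so large that
\begin{equation}\label{eq:choiceK}
 3nt^2/K=3c_0^2\,nK^{-1/(1-\gamma)}\le\omega\log n .
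\end{equation}
Then $t^2$ has order $(\log n/n)^\gamma$. Put $M=n^{4\omega}$, and note that $1-\gamma=\frac12+4\omega$.

The input points are $z_a$, $x_j$ and $e_{j,a}$, for $j\le K$ and $a\in\{0,1\}$. Use the latent points of Lemma \ref{lem:bump}(i). Both $R_1$ and $R_2$ send $z_a$ to $v_a$ and $x_j$ to $u_j$, while
\[
 R_1(e_{j,a})=u_j,\qquad R_2(e_{j,a})=v_a .
\]
The target is uniform on the $2K$ points $e_{j,a}$. Given $\theta\in\{0,1\}^K$, the source masses are
\[
 \frac1{4K}\ \text{ at }x_j,\qquad\frac M{BK}\ \text{ at }e_{j,\theta_j},\qquad\frac1{BK}\ \text{ at }e_{j,1-\theta_j},
\]
and the remainder is divided equally between $z_0$ and $z_1$. For large $n$ we have $(M+1)/B\le1/4$, so each $z_a$ has mass at least $1/4$. Both maps then have overlap $4$, and Assumption \ref{ass:amb} holds.

In model $i\in\{1,2\}$, let $\eta=\sigma\circ h_\theta\circ R_i$. The two models differ only at the points $e_{j,1-\theta_j}$, where their class probabilities differ by $t$. These points carry half of the target mass.

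\noindent\textit{Reduction to testing.}
Draw $\theta$ and an index $J\le K$ uniformly and independently. Let $Q_i$ be the law of the labeled sample together with $(J,\theta_J)$ in model $i$, and put $e^*=e_{J,1-\theta_J}$. By \eqref{eq:kl}, the average risk of $\hat f$ in model $i$ is at least $\E_{Q_i}\{\sigma(\hat f(e^*))-\eta(e^*)\}^2$. The two possible values of $\eta(e^*)$ are functions of $\theta_J$ and differ by $t$. The two average risks therefore sum to at least
\[
 \tfrac12t^2\{1-\operatorname{TV}(Q_1,Q_2)\}.
\]
By Pinsker's inequality, it suffices to show that $\KL(Q_1\|Q_2)\to0$.

Condition on $J$ and on which of the sets $\{z_0\}$, $\{z_1\}$, $\{x_j\}$, $\{e_{j,0},e_{j,1}\}$ contains each observation. This information has the same law for all $\theta$ and both models. Given it, the blocks $\{x_j,e_{j,0},e_{j,1}\}$ are independent, so their divergences add. The observations at $z_0,z_1$ contribute nothing. Let $n_j$ count the observations at $x_j$, and let $l_j$ count those in $\{e_{j,0},e_{j,1}\}$. The latter set has source mass $\mu=(M+1)/(BK)$. A block with $l_j=0$ contributes nothing.

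Let $f_a$ be the Bernoulli$(\frac12+ta)$ mass function. Then $f_a\ge1/4$, and the $\chi^2$-divergence between $f_0$ and $f_1$ is at most $6t^2$ in either direction.

\noindent\textit{Blocks with $j=J$ or $l_j\ge2$.}
Revealing $\theta_j$ can only increase the divergence, and bounds it by $6t^2l_j/(M+1)$. We have $\E l_J=2n\mu$ and $\E[l_j\mathbf 1\{l_j\ge2\}]\le\E[l_j(l_j-1)]\le(2n\mu)^2$. These blocks therefore contribute at most
\begin{equation}\label{eq:crude}
 \frac{6t^2}{M+1}\big\{2n\mu+K(2n\mu)^2\big\}=\frac{12nt^2}{B}\Big(\frac1K+2n\mu\Big).
\end{equation}

\noindent\textit{Blocks with $j\ne J$ and $l_j=1$.}
In both models, the labels at $x_j$ have mass function $(F_0+F_1)/2$, where $F_a=f_a^{\otimes n_j}$. Given these labels, $\theta_j=a$ has probability $\pi_a=F_a/(F_0+F_1)$. The remaining observation equals $(e_{j,a},y)$ with probability
\[
 \frac{M\pi_af_a(y)+\pi_{1-a}f_{1-a}(y)}{M+1}\ \text{ in model 1},\qquad
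 \frac{M\pi_af_a(y)+\pi_{1-a}f_a(y)}{M+1}\ \text{ in model 2}.
\]
These probabilities differ by $\pi_{1-a}t/(M+1)$, and both are at least $M\pi_a/\{4(M+1)\}$. Bounding $\KL$ by $\chi^2$, the conditional divergence is at most
\[
 \frac{8t^2}{M(M+1)}\sum_{a=0}^1\frac{\pi_{1-a}^2}{\pi_a}.
\]
The mean of the last sum over the labels at $x_j$ is $\frac12\sum_a\sum_{\mathbf y}F_{1-a}(\mathbf y)^2/F_a(\mathbf y)\le(1+6t^2)^{n_j}$. By the multinomial law of the counts and \eqref{eq:choiceK},
\[
 \E\big[l_j(1+6t^2)^{n_j}\big]=2n\mu\Big(1+\frac{6t^2}{4K}\Big)^{2n-1}\le2n\mu\,n^\omega .
\]
Summing over $j$, these blocks contribute at most $16nt^2n^\omega/(BM)$.

Together with \eqref{eq:crude}, this gives
\[
 \KL(Q_1\|Q_2)\le\frac{16nt^2}{B}\Big(\frac{n^\omega}M+\frac1K+2n\mu\Big).
\]
We have $B\ge n^{1/2+3\omega}$, and up to logarithmic factors both $K$ and $nt^2$ equal $n^{1/2+4\omega}$. Up to such factors, $nt^2/B$ is at most $n^\omega$ and each term in parentheses is at most $n^{-3\omega}$. The divergence therefore tends to zero, uniformly in $B$.
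\end{proof}

\subsection{Proof of Proposition \ref{prop:pipeline}}\label{app:pipeline}
\begin{proof}
Let $K=\max\{12,\lceil(n/B)^{1-\gamma}\rceil\}$ and
\[
 t^2=\min\{c_0^2K^{-2\beta/d},\ BK/(128n)\}\ge c(B/n)^\gamma .
\]
The input points are $z_a$ and $x_{i,j,a}$, for $i\in\{1,2\}$, $j\le K$ and $a\in\{0,1\}$. With the latent points of Lemma \ref{lem:bump}(i), define
\[
 R_i(z_a)=v_a,\qquad R_i(x_{i,j,a})=v_a,\qquad R_i(x_{3-i,j,a})=u_j .
\]
Given $\theta^1,\theta^2\in\{0,1\}^K$, the source puts mass $1/(BK)$ on each $x_{i,j,\theta^i_j}$ and mass $(1-2/B)/2\ge1/4$ on each $z_a$. On this support, set $\eta=\frac12+ta$ at every point whose last index is $a$. For each $i$, $\eta=\sigma\circ h_{\theta^{3-i}}\circ R_i$ on the support, so both maps are sufficient. Target $i$ is uniform on $\{x_{i,j,\theta^i_j}:j\le K\}$. For this target, the ambient ratio is at most $B$ and $R^*=R_i$ has overlap $4$.

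Draw $\theta^1$ and $\theta^2$ uniformly and independently. The law of $\hat R$ does not depend on the target. Hence there is an $i$ for which $E=\{\hat R=R_{3-i}\}$ has probability at least $1/2$. Use target $i$, and work conditionally on $E$.

Each value of $(\theta^1,\theta^2)$ now has probability at most $2^{1-2K}$. Thus $H(\theta^1,\theta^2)\ge(2K-1)\log2$, and $H(\theta^i\mid\theta^{3-i})\ge(K-1)\log2$. Let $O$ consist of $\theta^{3-i}$ and the fresh pairs $(\hat R(X_l),Y_l)$. The two laws of $\hat R(X)$ are determined by $\theta^{3-i}$, so $\hat h$ is a function of $O$ and independent randomness. Given $\theta^{3-i}$, the law of the fresh pairs depends on $\theta^i$ only through the label probabilities $\frac12+t\theta^i_j$ at the points $u_j$. These points have total source mass $1/B$. As in \eqref{eq:info}, the pairs carry conditional information at most $K/16$ about $\theta^i$. Since $K\ge12$,
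\[
 H(\theta^i\mid O)\ge(K-1)\log2-K/16\ge K(\log2-1/8).
\]
On $E$, the prediction at the $j$th target point is $\sigma(\hat h(u_j))$. Lemma \ref{lem:bits} bounds the conditional risk below by $t^2/8$. The average risk is therefore at least $t^2/16$.
\end{proof}

\end{document}
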